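# How Strong Must the Signals Be for Debiasing to Work?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a linear model has many more than $\sqrt n$ nonzero coefficients, the bootstrap can restore root-$n$ inference for the debiased Lasso if most of them exceed $C\sqrt{\log p/n}$ for a large constant $C$. We determine the smallest constant for which any method can do so. For Gaussian designs with an unknown sparse precision matrix, we obtain the exact polynomial order of the minimax error for one coefficient at every signal strength. The exponent is the value of an obstacle problem for subharmonic functions. The critical strength is strictly below the one needed for variable screening, which is in turn below the one needed by the bootstrap. In part of the range, root-$n$ confidence intervals exist even though every selected model with at most $n$ variables omits almost all relevant ones.

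## 1 Introduction

Inference for one coefficient of a sparse linear model is well understood when the number $s$ of nonzero coefficients is below $\sqrt n$. Above that level, errors in the nuisance coefficients can add up to a bias larger than $n^{-1/2}$. Whether this can be avoided depends on the size of those coefficients. This paper finds the size at which the transition occurs.

### 1.1 Debiased Lasso

The debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014) and double selection (Belloni et al., 2014) are asymptotically normal when $s\log p\ll\sqrt n$. This requirement can be relaxed if the design covariance is known, or if the relevant column of its inverse is very sparse (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). In general it cannot: Cai and Guo (2017) obtained the minimax interval length $n^{-1/2}+s\log p/n$ for $s$ polynomially below $\sqrt p$. Xie and Huang (2026) studied general linear functionals. These lower bounds allow the nonzero coefficients to be small.

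### 1.2 Strong signals

Li (2017, 2020) showed that the bootstrap removes the bias contributed by large coefficients. Under an irrepresentable condition, the main requirement becomes $\tilde s\log p\ll\sqrt n$, where $\tilde s$ counts the nonzero coefficients below $C\sqrt{\log p/n}$. The constant $C$ is large enough that the other coefficients are selected both in the sample and in the resample. Concave penalties also benefit from coefficients well above the penalty level (Feng and Zhang, 2019).

We ask how small $C$ can be, and whether a strong signal has to be selectable at all. To our knowledge, neither question has been studied. We work in the regime
$$n=p^{b+o(1)},\qquad s=p^{a+o(1)},\qquad 0<b/2<a<b<1, \tag{1}$$
so that $\sqrt n\ll s\ll n\ll p$. Let $\sigma$ be the noise level and $\Omega$ the precision matrix of the design. Call a nuisance coefficient *$r$-weak* if
$$0<|\beta_k|<\sigma\sqrt{2r\,\Omega_{kk}\log p/n}. \tag{2}$$
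Our results are as follows.

- Without $r$-weak coefficients, the minimax error is $n^{-1/2}+p^{\rho(a,r)+o(1)}/n$, with $\rho$ defined in (8).
- There is a critical value $r^*$. For $r>r^*$, an estimator is asymptotically normal with the usual variance of the debiased Lasso, even with $n^{1/2-c}$ weak coefficients. For $r<r^*$, no estimator is uniformly root-$n$ consistent, even with none.
- The critical value satisfies
$$\tfrac2\pi(1-b)\le r^*<r_{\rm scr}:=\big(\sqrt{1-b}+\sqrt{a-b/2}\big)^2<\tfrac32, \tag{3}$$
and the constant $2/\pi$ is sharp. Reducing the model to $n$ variables while missing at most $\sqrt n$ relevant ones requires $r\ge r_{\rm scr}$.
- With penalties above the universal level, the bootstrap estimator of Li (2017) still has error of order $s\log p/n$ for every $r<4$.

### 1.3 Other related literature

Sharp signal strengths are known for detection (Ingster, 1997; Donoho and Jin, 2004) and selection (Genovese et al., 2012; Butucea et al., 2018). Cai et al. (2007) showed that the proportion of signals in a two-point normal mixture can be estimated where selection is impossible. Collier et al. (2017) found the minimax rate for the sum of a sparse mean vector, without a condition on signal strength. Wüthrich and Zhu (2023) studied the bias caused by variables that the Lasso omits.

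Our lower bound uses the duality between bias–variance trade-offs and least favorable priors. This idea comes from Donoho and Liu (1991) and from Polyanskiy and Wu (2019), who also combine it with complex analysis. The link between weighted spaces of entire functions and subharmonic envelopes is classical; see Berman (2009).

### 1.4 Notations

Limits are taken as $p\to\infty$. We write $A\lesssim B$ for $A\le p^{o(1)}B$, and $[p]=\{1,\dots,p\}$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The standard normal density is $\phi$, and $\mathbb E_\theta f=\int f(x)\phi(x-\theta)\,dx$, also for complex $\theta$. In arguments about the complex plane, $z=x+iy$. The constant $C$ may change from line to line.

### 1.5 Outline of the paper

Section 2 presents the estimator and the ideas behind it. Section 3 studies $\rho$ and $r^*$, and Section 4 gives the regression theorems. Section 5 discusses their limits. The proofs are in Section 6 and the Appendix.

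## 2 Main contents

### 2.1 Debiasing with a nearly unbiased rule

Let $y=X\beta+\epsilon$ with $X=(x_0,x_1,\dots,x_p)$. The target is $\beta_0$. Let $d$ bound the number of nonzero entries in columns $1,\dots,p$ of $\Omega$.

**Pilot step.** Use $n_1=\lceil n/\log p\rceil$ observations, and set $\lambda_1=\log p/\sqrt{n_1}$ and $\lambda_2=d(\log p)^2/\sqrt n$. Let $\tilde\beta$ be the Lasso estimator with penalty $\lambda_1$. For $k\in[p]$, regress $x_k$ on the other columns by the Lasso with the same penalty. Denote the coefficients by $\hat\gamma^{(k)}$ and the mean squared residual by $\hat\tau_k^2$.

Put $\hat\Omega_{kk}=\hat\tau_k^{-2}$ and $\hat\Omega_{kl}=-\hat\gamma^{(k)}_l/\hat\tau_k^2$, replacing off-diagonal entries of size at most $\lambda_2$ by zero. Define
$$T=\{k\in[p]:|\tilde\beta_k|>\lambda_1\text{ or }\hat\Omega_{k0}\ne0\},\qquad U=[p]\setminus T,\qquad \hat D=\operatorname{diag}(\hat\Omega_{UU})^{1/2}.$$

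**Main step.** Now let $X$, $y$ and $\epsilon$ refer to the remaining observations, and put $n'=n-n_1-|T|-1$. Let $z_0$ be the least squares residual of $x_0$ on $X_T$, and let $e$ be that of $y$ on $(x_0,X_T)$. Given an odd function $g$, applied coordinatewise, set
$$\hat\sigma=\frac{\|e\|_2}{\sqrt{n'}},\qquad t=\frac{\hat D^{-1}\hat\Omega_{UU}X_U^Te}{\|e\|_2},\qquad \check\beta=\frac{\hat\sigma}{\sqrt{n'}}\hat D\,g(t). \tag{4}$$
The estimator is
$$\hat\beta_0=\frac{z_0^T(y-X_U\check\beta)}{\|z_0\|_2^2}. \tag{5}$$
For $g=0$, this is double selection with sample splitting. The role of $g$ is to estimate the omitted variable bias.

### 2.2 Main ideas

Let $\Gamma=(\Omega_{UU})^{-1}$. In the population regression of $X_U$ on $(x_0,X_T)$, the coefficient of $x_0$ is $\gamma=-\Gamma\Omega_{U0}$. The error matrix $\Xi$ has independent $N(0,\Gamma)$ rows. Therefore
$$\hat\beta_0-\beta_0=\underbrace{\frac{z_0^T\epsilon}{\|z_0\|_2^2}}_{\text{Noise}}-\underbrace{\gamma^T(\check\beta-\beta_U)}_{\text{Bias}}-\underbrace{\frac{z_0^T\Xi(\check\beta-\beta_U)}{\|z_0\|_2^2}}_{\text{Remainder}}. \tag{6}$$
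The Remainder is negligible once $\check\beta$ is consistent in $\ell_2$. In the Bias term, the coordinate errors average out if their means are small. So $g$ need not recognize individual signals. It can miss most of them and compensate on the rest.

The last two terms of (6) turn out to be of order $R/n$ if, for every strong $\theta$,
$$p\,\mathbb E_0g^2\le R^2,\qquad s\,\mathbb E_\theta(g-\theta)^2\le R^2,\qquad s\,|\mathbb E_\theta g-\theta|\le R.$$
The function $G(\theta)=\mathbb E_\theta g$ is entire, so $\log|G''|$ is subharmonic. Each requirement bounds this subharmonic function from above. But $G'$ has to rise from about $0$ to about $1$, so $G''$ cannot be small on the whole real line. This conflict determines the best $R$.

## 3 Main results: the critical signal strength

Let $L_r=\{x\in\mathbb R:|x|\ge\sqrt r\}$. A subharmonic function $u$ on $\mathbb C$ is *admissible* for $(a,r)$ if
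$$u(z)\le|z|^2-\tfrac12,\qquad u(z)\le\operatorname{dist}(z,L_r)^2-\tfrac a2,\qquad u\le-a\ \text{ on }L_r. \tag{7}$$
Define
$$\rho_0(a,r)=-\sup\{u(x):u\text{ admissible},\ x\in\mathbb R\},\qquad \rho(a,r)=\min\{\rho_0(a,r),\tfrac12\}. \tag{8}$$

### 3.1 Preliminary lemmas

**Lemma 3.1.** *Let $0<a<1$ and $r>0$.*

*(i) There is a largest admissible function $\bar u$. It is even in $x$ and in $y$, and $\bar u(x+iy)\ge\bar u(x)$.*

*(ii) The function $\rho_0(a,\cdot)$ is continuous, nonincreasing and at most $a$.*

*(iii) If $a/2\le c\le\min\{a,1/2\}$ and $\sqrt r\ge\sqrt{1-2c}+\sqrt{a-c}$, then $\rho(a,r)\le c$.*

*(iv) $\rho(a,r)\ge\min\{a,\ 1/2-\pi r/4\}$.*

The next two lemmas show that $p^\rho$ is the best value of $R$. In both, $\rho=\rho(a,r)$ and $\mu=\sqrt{2r\log p}$.

**Lemma 3.2** (A nearly unbiased rule). *Suppose that $\rho>a/2$, and let $R=p^\rho$. There is an odd function $g$ such that $h(x)=g(x)-x$ satisfies $|h|\le p^2$ and*
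$$\mathbb E_0g^2\lesssim R^2/p, \tag{9}$$
$$\sup_{|\theta|\ge\mu}\mathbb E_\theta h^2\lesssim R^2/s,\qquad \sup_{|\theta|\ge\mu}|\mathbb E_\theta h|\lesssim R/s, \tag{10}$$
$$\sup_{\theta\in\mathbb R}\mathbb E_\theta h^2\lesssim R,\qquad \sup_{\theta\in\mathbb R}|\mathbb E_\theta h|\lesssim1. \tag{11}$$

**Lemma 3.3** (A least favorable prior). *Suppose that $\rho>a/2$. Let $\nu$ be uniform on $A=\{\theta\in\mathbb R:\mu\le|\theta|\le\log p\}$. Put $\pi_1=s/(2p)$ and $f=(1-\pi_1)\phi+\pi_1\nu*\phi$. There is a function $\ell:A\to[-1,1]$ with*
$$p\pi_1^2\int\frac{((\ell\nu)*\phi)^2}{f}\to0,\qquad s\int\theta\,\ell(\theta)\,d\nu(\theta)\gtrsim p^\rho. \tag{12}$$

Sections 6.1–6.3 contain the proofs.

### 3.2 The critical constant

**Theorem 3.4.** *Let $0<b/2<a<b<1$. There is a number $r^*=r^*(a,b)$ such that $\rho(a,r)>b/2$ for $r<r^*$ and $\rho(a,r)<b/2$ for $r>r^*$. It satisfies (3). Moreover:*

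*(i) For every $b$, we have $r^*<1-b$ when $a$ is close enough to $b/2$.*

*(ii) If $b\to1$ and $(2a-b)/(1-b)\to0$, then $r^*/(1-b)\to2/\pi$.*

See Section 6.4 for the proof. In the limit (ii), the critical size in (2) is
$$\sigma\sqrt{\frac4\pi\cdot\frac{\Omega_{kk}\log(p/n)}{n}}.$$

**Remark 3.1** (Screening). Take $\Omega=I$ and $\sigma=1$. Let each $\beta_k$ independently equal $\sqrt{2r\log p/n}$ with probability $\pi_1$, and zero otherwise. Consider any rule that selects at most $n$ variables. Given $X$ and the other coefficients, selecting $k$ is a test of $N(0,1)$ against $N((1+o(1))\mu,1)$. The average level of these tests is at most $2n/p$. By the Neyman–Pearson lemma and convexity, their average miss probability is at least
$$(1-o(1))\,\mathbb P\Big\{N(0,1)\le\sqrt{2\log p}\,\big(\sqrt{1-b}-\sqrt r-o(1)\big)\Big\}.$$
For $r<r_{\rm scr}$, the rule therefore misses polynomially more than $\sqrt n$ relevant variables on average. For $r<1-b$, it misses a fraction $1-o(1)$ of them. By Theorem 3.4(i), the latter can happen with $r>r^*$.

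## 4 Main results: Gaussian designs

Assume (1) and fix $K>1$. Let $\Theta(r,\tilde s)$ be the set of $(\beta,\Omega,\sigma)$ satisfying the following conditions.

**Condition 4.1.** The rows of $X$ are independent $N(0,\Omega^{-1})$ vectors, independent of $\epsilon\sim N(0,\sigma^2I)$. The eigenvalues of $\Omega$ and the noise level $\sigma$ lie in $[1/K,K]$.

**Condition 4.2.** The vectors $\beta_{[p]}$ and $\Omega_{[p],0}$ have at most $s$ nonzero entries. Every other column of $\Omega$ has at most $d$ nonzero entries, where $2\le d=p^{o(1)}$.

**Condition 4.3.** At most $\tilde s$ of $\beta_1,\dots,\beta_p$ are $r$-weak. If $\tilde s>0$, then $\|(\Omega_{JJ})^{-1}\|_\infty\le K$ for all $J\subseteq[p]$.

Both $\Omega$ and $\sigma$ are unknown, and $\beta_0$ is unrestricted. The matrix bound in Condition 4.3 holds if $\Omega_{[p],[p]}$ is diagonally dominant with margin $1/K$. The Gaussian design theorem of Li (2017) requires irrepresentability and $s\tilde s\log p\ll n$. We need neither, but we do restrict the other columns of $\Omega$.

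### 4.1 A preliminary lemma

**Lemma 4.1.** *Uniformly over $\Theta(r,\tilde s)$, with probability tending to one,*
$$|T|\le Cs,\qquad \|\beta_U\|_2\lesssim\sqrt{s/n},\qquad \|\Omega_{U0}\|_\infty\lesssim n^{-1/2},\qquad \|\hat\Omega_{UU}-\Omega_{UU}\|_2\lesssim n^{-1/2}.$$

The proof, in Section 6.5, uses only standard Lasso bounds.

### 4.2 The minimax rate and confidence intervals

**Theorem 4.2.** *For every $r>0$ and $\delta>0$, there is a function $g$, depending only on $(p,a,b,r,\delta)$, such that uniformly over $\Theta(r,\tilde s)$,*
$$\hat\beta_0-\beta_0=\frac{z_0^T\epsilon}{\|z_0\|_2^2}+O_P\Big(p^\delta\,\frac{p^{\rho(a,r)}+\tilde s}{n}\Big)+o_P(n^{-1/2}).$$
*If $r>r^*$, $\tilde s\le n^{1/2-c}$ for some $c>0$, and $\delta$ is small enough, then uniformly*
$$\frac{\|z_0\|_2}{\hat\sigma}(\hat\beta_0-\beta_0)\xrightarrow{D}N(0,1),\qquad \frac{n}{\|z_0\|_2^2}=\Omega_{00}+o_P(1).$$

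**Theorem 4.3.** *If $r<r^*$, then for every $\delta>0$,*
$$\liminf_{p\to\infty}\ \inf_{\hat b}\ \sup_{\Theta(r,0)}\mathbb P\Big(|\hat b-\beta_0|\ge\frac{p^{\rho(a,r)-\delta}}{n}\Big)\ge\frac12,$$
*where the infimum is over all estimators. In particular, uniform root-$n$ consistency is impossible.*

These theorems are proved in Sections 6.6 and 6.7. Above $r^*$, the usual normal interval centered at $\hat\beta_0$ is asymptotically valid.

Detectability of the signals is not enough. For $1/4\le a<1/2$, the detection boundary for sparse normal means is $r=1/2-a$. By Lemma 3.1(iv), the rate stays at $s/n$, up to a factor $p^{o(1)}$, until $r$ is at least $4/\pi$ times larger.

### 4.3 Comparison with the bootstrap

We recall the estimator of Li (2017), which uses the full sample. Let $\hat\beta^L$ be the Lasso estimator and let $z_L$ be the Lasso residual of $x_0$ on $X_{[p]}$, both with penalty $\lambda$. Put
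$$\hat\beta_0^{(DB)}=\hat\beta^L_0+\frac{z_L^T(y-X\hat\beta^L)}{z_L^Tx_0},\qquad \hat\sigma_L^2=\frac{\|y-X\hat\beta^L\|_2^2}{n-\|\hat\beta^L\|_0}.$$
Recompute the Lasso and its debiased version from $y^*\sim N(X\hat\beta^L,\hat\sigma_L^2I)$, obtaining $\hat\beta^*$ and $\hat\beta_0^{(*,DB)}$. Then $\hat\beta_0^{(DDB)}$ is $\hat\beta_0^{(DB)}$ minus the bootstrap median of $\hat\beta_0^{(*,DB)}-\hat\beta_0^L$.

**Proposition 4.4.** *Let $\lambda=\sigma\sqrt{2q\log p/n}$ with fixed $q>1$, and let $r<4q$. There are parameters in $\Theta(r,0)$ and a constant $c>0$ for which*
$$\hat\beta_0^{(DDB)}-\beta_0=(c+o_P(1))\,\frac{s\log p}{n}.$$

The proof is in Section 6.8.

## 5 Discussions

The signal strength needed for inference differs from those needed for detection and for screening. The bootstrap corrects the shrinkage of variables that survive selection twice. The rule of Lemma 3.2 also corrects, in aggregate, for variables that are never identified.

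The rates are sharp only up to factors $p^{o(1)}$, and root-$n$ inference at $r=r^*$ is left open. For general $(a,b)$, we characterize $r^*$ through (8) and have no closed form. The rule $g$ depends on $a$ and $r$, and its analysis uses Gaussianity. We make no claim about its finite-sample performance.

## 6 Proofs of main lemmas and theorems

We repeatedly use the identity, valid for real $t$,
$$-\operatorname{Re}(z-t)^2=y^2-(x-t)^2=|z|^2-t^2/2-2(x-t/2)^2. \tag{13}$$

### 6.1 Proof of Lemma 3.1

By (13), the function $-a-\operatorname{Re}(z-1)^2$ is admissible, so $\rho_0\le a$. Under the assumptions of (iii), $-c-\operatorname{Re}(z-\sqrt{1-2c})^2$ is admissible as well. This proves (iii).

(i) By Lemma A.1, the upper regularization $\bar u$ of the supremum of all admissible functions is admissible. Its symmetries follow from maximality.

Fix $h>0$. Define $v(z)=\max\{\bar u(z),\bar u(z-2ih)\}$ for $y\ge h$, and $v=\bar u$ for $y<h$. The two functions in the maximum agree on the line $y=h$, and $v\ge\bar u$ everywhere. Hence $v$ is subharmonic. It is admissible because $|y-2h|\le y$ for $y\ge h$. Thus $v\le\bar u$, which at $x+2ih$ gives $\bar u(x)\le\bar u(x+2ih)$.

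(ii) Increasing $r$ weakens (7). If $\kappa>1$ and $u$ is admissible for $\kappa^2r$, then $\kappa^{-2}u(\kappa z)-(1-\kappa^{-2})$ is admissible for $r$. Therefore
$$\rho_0(a,\kappa^2r)\le\rho_0(a,r)\le\kappa^{-2}\rho_0(a,\kappa^2r)+1-\kappa^{-2}.$$
Since $-r\le\rho_0(a,r)\le a$, continuity follows.

(iv) Put $c=\min\{a,1/2-\pi r/4\}$. For admissible $u$, the function $u_1(z)=(u(\sqrt r z)+c)/r$ is at most $|z|^2-\pi/4$ everywhere and at most $0$ on $L_1$. With $V$ and $\mathcal D$ as in Lemma A.2, this means that $u_1\le V$ outside $\pm\mathcal D$.

In $\mathcal D$, the function $u_1-V$ is subharmonic and at most $C(1+|z|^2)$. Also $\operatorname{Re}(1-z^2)<1/2$ there, so $|\arg(1-z^2)|\in(0.48\pi,\pi)$ for large $|z|$. For large $C$, the harmonic function $H=C-\operatorname{Re}(1-z^2)^{5/4}$ is therefore positive on $\mathcal D$ and grows like $|z|^{5/2}$.

The maximum principle gives $u_1-V\le\eta H$ for every $\eta>0$. The same holds on $-\mathcal D$. Hence $u_1\le V\le0$ on $\mathbb R$, and $\rho\ge c$. ∎

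### 6.2 Proof of Lemma 3.2

If $\rho=1/2$, take $g(x)=x$. If $\rho=a$, take $g(x)=x1\{|x|>\sqrt{2\log p}\}$. So assume that $\rho<\min\{a,1/2\}$.

Fix $m<\sqrt r$ so close to $\sqrt r$ that $c=\rho_0(a,m^2)<\min\{a,1/2\}$. Let $\bar u$ be the largest admissible function for $(a,m^2)$. It attains its maximum $-c$ over $\mathbb R$ at some $x_*\in(0,m)$, and $x_*^2\ge1/2-c$ by (7).

Fix a small $\eta>0$ with $m+2\eta<\sqrt r$. Below, $p$ is large, and constants in exponents do not depend on $\eta$.

*Step 1: an entire function.* Define the subharmonic function
$$v(z)=(1-2\eta)\Big(\max_{|\zeta|\le\eta}\bar u(z+\zeta)+c\Big)-\eta\operatorname{Re}z^2.$$
Let $\chi=\chi(x)\in[0,1]$ be smooth and even, equal to $0$ for $|x|\le x_*$ and to $1$ for $|x|\ge x_*+\eta$. By Lemma 3.1(i), $v\ge\eta y^2-\eta r$ on the support of $\bar\partial\chi$. Lemma A.3 therefore gives a solution of $\bar\partial w=z\bar\partial\chi$ with
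$$\int_{\mathbb C}|w|^2p^{-2v}(1+|z|^2)^{-2}\le p^{C\eta}. \tag{14}$$
The function $F=z\chi-w$ is entire. Averaging $w$ over the maps $w(z)\mapsto-w(-z)$ and $w(z)\mapsto\overline{w(\bar z)}$ preserves (14). We may thus take $F$ odd and real on $\mathbb R$.

*Step 2: integral bounds.* Let $\kappa_0=1/2$, and let $\kappa_t=a/2$ for $t\in L_r$. We use (7) and the inequality
$$(1-2\eta)(D+\eta)^2\le D^2-\tfrac32\eta D^2+3\eta$$
with $D=|z-t|\ge|y|$. For $t\in\{0\}\cup L_r$, they give
$$v(z)\le|z-t|^2+c-\kappa_t-\eta|z|^2/2+C\eta.$$
By (14), $\int|w|^2p^{-2|z-t|^2}\le p^{2c-2\kappa_t+C\eta}$.

Furthermore, $\int|z\chi|^2p^{-2|z|^2}\le Cp^{-2x_*^2}\le Cp^{2c-1}$. Since $c>a/2$, we also have $\int|z(1-\chi)|^2p^{-2|z-t|^2}\le C\le p^{2c-a}$. Hence
$$\int|F|^2p^{-2|z|^2}\le p^{2c-1+C\eta},\qquad \sup_{t\in L_r}\int|F-z|^2p^{-2|z-t|^2}\le p^{2c-a+C\eta}. \tag{15}$$

*Step 3: bounds on the real line.* Let $t\in L_r$, and consider the two half-discs of radius $\sqrt r-m$ centered at $t$. On them $\bar u\le C$, and on their diameter $\bar u\le-a$. Seen from a point within $2\eta$ of $t$, the arc has harmonic measure at most $C\eta$. So $\bar u\le-a+C\eta$ at such points, and
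$$v\le c-a+C\eta-\eta t^2/2\qquad\text{on }\{|z-t|\le\eta\}.$$
On this disc, $w=z-F$ is holomorphic. The mean value inequality and (14) give
$$\sup_{t\in L_r}|F(t)-t|\le p^{c-a+C\eta}. \tag{16}$$
For $|t|\le\sqrt r$, use $\bar u\le-c$ on $\mathbb R$ instead. The same argument gives $v\le C\eta$ on the disc. Applying the mean value inequality to $F=z\chi-w$ yields $|F(t)|\le p^{C\eta}$.

*Step 4: the rule.* By Lemma A.4 and (15), there is a real odd $g$ with
$$\mathbb E_\theta g=\sqrt{2\log p}\;F\big(\theta/\sqrt{2\log p}\big).$$
The same lemma turns Steps 2 and 3 into (9), (10) and the second bound in (11), with $p^c$ in place of $R$ and an extra factor $p^{C\eta}$. Let $\eta\to0$ and then $m\uparrow\sqrt r$, and take a diagonal sequence in $p$. By Lemma 3.1(ii), these bounds hold as stated.

Lemma 3.1(iii) and $\rho>a/2$ imply $\sqrt r\le\sqrt{1-\rho}+\sqrt{a-\rho}$. Consequently, for $|\theta|\le\mu$,
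$$\phi(x-\theta)\le R^{-1}\{p\,\phi(x)+p^a\phi(x-\mu)+p^a\phi(x+\mu)\}.$$
Indeed, the right side is at least $\phi(0)$ for $|x|\le\mu$, and at least $\phi(|x|-\mu)$ otherwise. Integrating $g^2$ gives $\mathbb E_\theta g^2\lesssim(R^2+s)/R\lesssim R$. Together with (10), this proves the first bound in (11).

Finally, replace $h$ by $h1\{|h|\le p^2\}$. This changes $\mathbb E_\theta h$ by at most $p^{-2}\mathbb E_\theta h^2$. It increases $\mathbb E_0g^2$ by at most $p^{-2}(3\mathbb E_0h^2)^{1/2}$. All the bounds are preserved. ∎

### 6.3 Proof of Lemma 3.3

*Step 1: duality.* Put $k=s/2$. Let $g$ minimize the continuous, strictly convex and coercive functional
$$p\int g^2f+k^2\int(\theta-\mathbb E_\theta g)^2\,d\nu(\theta)$$
over $L^2(f)$, and call the minimum $Q^2$. Taking $g=0$ shows that $Q\le k\log p$. Write $G(\theta)=\mathbb E_\theta g$ and $B(\theta)=\theta-G(\theta)$. The first-order condition, and its integral against $g$, give
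$$p\,gf=k^2(B\nu)*\phi,\qquad Q^2=k^2\int\theta B\,d\nu. \tag{17}$$
With $\bar Q=\max\{Q,\sqrt s\}$, we will prove that
$$\sup_A\,(|B|+|B'|+|B''|)\lesssim\bar Q/s,\qquad \bar Q\gtrsim p^\rho. \tag{18}$$
Since $\rho>a/2$, it follows that $\bar Q=Q$ for large $p$. We can then choose $\alpha\to0$, with $\alpha=p^{-o(1)}$, such that $\ell=\alpha kB/Q$ is bounded by $1$. By (17), the first quantity in (12) is at most $\alpha^2$ and the second equals $2\alpha Q$. So it suffices to prove (18).

*Step 2: growth of $G$.* For real $t$ and complex $\zeta$, the Cauchy–Schwarz inequality gives
$$|G(\zeta)|\le(\mathbb E_tg^2)^{1/2}e^{|\zeta-t|^2/2}. \tag{19}$$
We have $\mathbb E_0g^2\le2Q^2/p$. Every unit interval $I\subset A$ contains a point $t$ with $\mathbb E_tg^2\lesssim Q^2/s$, and satisfies $\int_IB^2\lesssim Q^2/s^2$.

By (19), $|B|\le p$ on the disc of radius $10$ about the center of $I$. Its Taylor polynomial $P$ of degree $j=\lceil2\log p\rceil$ thus approximates $B$, $B'$ and $B''$ on $I$ within $O(p^{-3})$. For polynomials of degree $j$, the Nikolskii and Markov inequalities state that
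$$\sup_I|P|\le(j+1)\|P\|_{L^2(I)},\qquad \sup_I|P'|\le2j^2\sup_I|P|.$$
They give the first part of (18).

*Step 3: an admissible limit.* Suppose that $\bar Q\le p^c$ along a subsequence, where $c<\rho\le\min\{a,1/2\}$. Then $G'(0)\to0$ by (19), and $G'(\mu)\to1$ by Step 2. So there are points $x_p\in[0,\sqrt r]$ with
$$|G''(\sqrt{2\log p}\,x_p)|\ge1/(2\mu).$$
Pass to a further subsequence on which $x_p\to x_*$, and define
$$u_p(z)=\frac{\log\big|G''\big(\sqrt{2\log p}\,(z+x_p-x_*)\big)\big|}{\log p}-c.$$
These functions are subharmonic. By (19) and Cauchy's estimate on unit circles, they satisfy the first two bounds in (7) up to $o(1)$, locally uniformly. By Step 2, $\limsup u_p\le-a$ at the interior points of $L_r$. Also $\limsup u_p(x_*)\ge-c$.

By Lemma A.1, the upper regularization of $\limsup u_p$ is admissible. Hence $\rho_0\le c$, a contradiction. ∎

### 6.4 Proof of Theorem 3.4

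Put $c=b/2$, so that $a/2<c<\min\{a,1/2\}$. Let $r^*$ be the smallest $r$ with $\rho(a,r)\le c$. By Lemma 3.1, it exists, lies in $[\frac2\pi(1-b),r_{\rm scr}]$, and satisfies $\rho_0(a,r^*)=c$. Also $r_{\rm scr}<(\sqrt{1-b}+\sqrt{b/2})^2\le3/2$.

*Strict decrease.* Let $\bar u$ correspond to $r^*$, with $\bar u(x_*)=-c$ and $0<x_*<\sqrt{r^*}$. Given $r>r^*$, put $\kappa=\sqrt{r/r^*}$, $\eta=1-\kappa^{-2}$ and $t=\kappa x_*$. For $0<\alpha<1$, let
$$v(z)=\alpha\{\bar u(z/\kappa)+c\}-\eta\operatorname{Re}(z-t)^2.$$
Then $v(t)=0$. By (7) and (13),
$$v\le|z|^2-\alpha(\tfrac12-c)-\eta t^2/2,\qquad v\le\operatorname{dist}(z,L_r)^2+\alpha(c-\tfrac a2),$$
and $v\le-\alpha(a-c)-\eta(\sqrt r-t)^2$ on $L_r$. For $\alpha$ near $1$, the function $v-c$ satisfies (7) with a positive margin. Adding a small constant shows that $\rho(a,r)<c$.

*Strict improvement on screening.* Put $t=\sqrt{1-b}$ and $m=\sqrt{r_{\rm scr}}>t$. Define
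$$\psi(z)=x-\frac t2+\kappa\log\Big|\frac{z-m}{z-t+m}\Big|\quad\text{for }x>t/2,$$
and $\psi=0$ elsewhere. Choose $\kappa>0$ so small that $\psi(t)>0$ and the right derivative $\psi_x$ is positive on the line $x=t/2$. Then $\psi$ is subharmonic, $\psi\le(x-t/2)_+$, and $\psi\le C(x-m)$ on $[m,\infty)$. Consider
$$u=-c-\operatorname{Re}(z-t)^2+\eta\psi-\eta^2/8.$$
The first bound in (7) follows from (13). For small $\eta>0$, the second holds because $u\le y^2-c+O(\eta)$. The third holds because $(x-t)^2\ge a-c+2(m-t)(|x|-m)$ for $|x|\ge m$. Since $u(t)>-c$ for small $\eta$, we obtain $r^*<r_{\rm scr}$.

*Parts (i) and (ii).* We modify the function $V$ of Lemma A.2 so that it stops growing with $x$. Fix $0<\eta\le1/4$. Let $k$ be the odd solution of
$$k'=\sqrt{(1-2\eta\log_+|k|)_+},\qquad k(0)=0.$$
Then $k(x)=x$ on $[-1,1]$, $0\le k'\le1$, $k^2\le e^{1/\eta}$, and $|kk''|\le\eta$ almost everywhere. Set
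$$W(z)=(1-\eta)V(k(x)+iy)+\eta y^2.$$
Off $L_1$, this function is $C^1$ and piecewise smooth, and Lemma A.2 gives
$$\Delta W=(1-\eta)\{k'^2\Delta V+(1-k'^2)V_{yy}+k''V_x\}+2\eta\ge0.$$
It vanishes on $L_1$ and is nonnegative near the interior points of $L_1$. The points $\pm1$ are removable. Thus $W$ is subharmonic, and
$$W\le y^2+\min\{x^2,e^{1/\eta}\}-(1-\eta)\pi/4.$$

Take $\alpha\in(0,1)$ with $\alpha(1-b)e^{1/\eta}\le(b-a)/2$. Now define $m$ by
$$m^2\{1-\alpha+\alpha(1-\eta)\pi/2\}=1-b,$$
so that $m^2<1-b$. The function
$$u=\alpha m^2W(z/m)-(1-\alpha)\operatorname{Re}(z-m)^2-c$$
has $u(m)=-c$ and satisfies the first two bounds in (7) for every $r$. It satisfies the third if $(1-\alpha)(\sqrt r-m)_+^2\ge a-c$. Therefore
$$\sqrt{r^*}\le m+\sqrt{(a-b/2)/(1-\alpha)}. \tag{20}$$
For (i), fix $\eta=1/4$ and a small $\alpha$, and let $a\downarrow b/2$. For (ii), the choice $\alpha=1-\eta$ is eventually allowed. Take the limit in (20), let $\eta\to0$, and use the lower bound in (3). ∎

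### 6.5 Proof of Lemma 4.1

Since $s\log p=o(n_1)$, the pilot design satisfies the restricted eigenvalue condition of order $s+1$ with probability tending to one (Raskutti et al., 2010). With such probability, all noise correlations in the $p+1$ regressions are also at most $\lambda_1/2$. On these events, the Lasso estimates a $j$-sparse vector with $\ell_2$ error and root mean squared prediction error at most $C\sqrt j\lambda_1$ (Bickel et al., 2009).

Together with chi-square concentration, this shows that before thresholding, every entry of $\hat\Omega$ has error at most $C\sqrt d\lambda_1\le\lambda_2$. After thresholding, $\hat\Omega$ vanishes wherever $\Omega$ does, and its entrywise error is at most $2\lambda_2$. Hence
$$\|\Omega_{U0}\|_\infty\le2\lambda_2,\qquad \|\hat\Omega_{UU}-\Omega_{UU}\|_2\le2d\lambda_2.$$
Finally, $|T|\le2s+\|\tilde\beta-\beta\|_2^2/\lambda_1^2$ and $\|\beta_U\|_2\le\|\tilde\beta-\beta\|_2+\sqrt s\lambda_1$. ∎

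### 6.6 Proof of Theorem 4.2

We may assume that $\delta<(b-a)/2$. By Lemma 3.1(ii) and (iv), there is $r'<r$ with
$$a/2<\rho(a,r')<\max\{\rho(a,r),a/2\}+\delta/2.$$
Take $g$ and $R$ from Lemma 3.2 applied to $r'$. Condition on a pilot sample satisfying Lemma 4.1, and on $(x_0,X_T)$. Then $\|\gamma\|_2\lesssim\sqrt{s/n}$. If $\tilde s>0$, also $\|\gamma\|_\infty\lesssim n^{-1/2}$.

*Step 1: reduction to normal means.* The vector $\check\beta$ depends only on the projection of $(\Xi,\epsilon)$ orthogonal to $(x_0,X_T)$. It is therefore independent of $\Xi^Tz_0$. So the Remainder in (6) is $O_P(\|\check\beta-\beta_U\|_2/\|z_0\|_2)$. Moreover,
$$(\Omega_{00}-\Omega_{0U}\Gamma\Omega_{U0})\|z_0\|_2^2\sim\chi^2_{n'+1},$$
which gives $n/\|z_0\|_2^2=\Omega_{00}+o_P(1)$.

Put $\tau^2=\sigma^2+\beta_U^T\Gamma\beta_U=\sigma^2+o(1)$. Then $\|e\|_2^2/\tau^2\sim\chi^2_{n'}$. We may condition further on $e$, with $|\hat\sigma^2/\tau^2-1|\lesssim n^{-1/2}$. Gaussian conditioning gives
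$$\frac{X_U^Te}{\|e\|_2}\sim N\Big(\frac{\|e\|_2}{\tau^2}\Gamma\beta_U,\ \Gamma-\frac{\Gamma\beta_U\beta_U^T\Gamma}{\tau^2}\Big).$$
After whitening by $\Gamma^{-1/2}$, the covariance differs from the identity in one eigenvalue, which is $\sigma^2/\tau^2\to1$. Replacing the covariance by $\Gamma$ thus costs $o(1)$ in total variation.

With $M=\hat D^{-1}\hat\Omega_{UU}$, we may therefore take
$$t\sim N(\vartheta,M\Gamma M^T),\qquad \vartheta=\|e\|_2M\Gamma\beta_U/\tau^2.$$
By Lemma 4.1, the variances satisfy $\max_k|\operatorname{Var}(t_k)-1|\lesssim n^{-1/2}$, the correlation matrix has bounded spectral norm, and
$$\sum_{k\in U}\Big(\vartheta_k-\frac{\|e\|_2\,\beta_k}{\tau^2\sqrt{\Omega_{kk}}}\Big)^2\lesssim\frac sn. \tag{21}$$
Writing $\Delta=g(t)-\vartheta$, we have
$$\check\beta-\beta_U=\frac{\hat\sigma}{\sqrt{n'}}\hat D\Delta+\Big(\frac{\hat\sigma^2}{\tau^2}\hat\Omega_{UU}\Gamma-I\Big)\beta_U. \tag{22}$$
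The last vector has norm $\lesssim\sqrt s/n$. It contributes $o_P(n^{-1/2})$ to (6).

*Step 2: moments.* By (21), every strong coefficient has $|\vartheta_k|\ge\sqrt{2r'\log p}$. Lemmas 3.2 and A.5(ii) give the following bounds, up to factors $p^{o(1)}$.

| Coefficient $\beta_k$ | $\lvert\mathbb E\Delta_k\rvert$ | $\mathbb E\Delta_k^2$ |
|---|---|---|
| strong | $R/s$ | $R^2/s$ |
| weak | $1$ | $R$ |
| zero | $\lvert\vartheta_k\rvert$ | $R^2/p+\vartheta_k^2$ |

By (21), the sum of $\vartheta_k^2$ over the zero coefficients is $\lesssim s/n$. Hence $\mathbb E\|\Delta\|_2^2\lesssim R^2+\tilde sR$.

Use the Cauchy–Schwarz inequality on the strong and zero coordinates, and the bound on $\|\gamma\|_\infty$ on the weak ones. This gives
$$|\mathbb E\,\gamma^T\hat D\Delta|\lesssim\frac{R+\tilde s}{\sqrt n}+\frac sn.$$
By Lemma A.5(i),
$$\operatorname{Var}(\gamma^T\hat D\Delta)\le C\sum_k\gamma_k^2\,\mathbb E\Delta_k^2\lesssim\frac{R^2+\tilde sR}{n}.$$

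Insert these bounds into (22) and (6). The Bias and Remainder together are
$$O_P\big(p^{\delta/2}(R+\tilde s)/n\big)+o_P(n^{-1/2}).$$
The expansion follows from the choice of $r'$ and from $p^{a/2+\delta}=o(\sqrt n)$. Finally, $z_0^T\epsilon/\|z_0\|_2\sim N(0,\sigma^2)$ and $\hat\sigma=\sigma+o_P(1)$. For $r>r^*$, Theorem 3.4 gives $\rho<b/2$, and the normal limit follows. ∎

### 6.7 Proof of Theorem 4.3

Choose $r'\in(r,r^*)$ with $\rho(a,r')>\rho(a,r)-\delta/2$. Take $\nu$, $\ell$ and $f$ from Lemma 3.3 applied to $r'$, and put $\bar n=nr'/r$.

*Step 1: the priors.* Let $\sigma=1$ and $x_k=\gamma_kx_0+\xi_k$, where $x_0,\xi_1,\dots,\xi_p$ are independent standard Gaussian vectors. Then
$$\Omega=\begin{pmatrix}1+\|\gamma\|_2^2&-\gamma^T\\-\gamma&I\end{pmatrix}. \tag{23}$$
Draw independent pairs $(\theta_k,\omega_k)$ as follows. With probability $1-\pi_1$, both are zero. Otherwise $\theta_k\sim\nu$, and $\omega_k\in\{-1,1\}$ has conditional mean $\ell(\theta_k)$. For $v\in\{-1,1\}^p$, set
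$$\beta_k=\theta_k/\sqrt{\bar n},\qquad \gamma_k=v_k\omega_k/\sqrt{\bar n},\qquad \beta_0=-\sum_{k=1}^p\gamma_k\beta_k.$$
These parameters lie in $\Theta(r,0)$ with probability tending to one.

For $v=\pm\mathbf 1$, the mean of $\beta_0$ is $\mp m_p$, where $m_p\gtrsim p^{\rho(a,r')}/n$ by (12). Its standard deviation is at most $\sqrt s\log p/n=o(m_p)$. By Le Cam's method, it suffices to show that the two laws of the data have total variation distance $o(1)$.

*Step 2: removing one observation.* We have $y=\sum_k\beta_k\xi_k+\epsilon$. Given $x_0$, rotate the sample so that $x_0$ lies along the first axis. The first row then consists of
$$W_k=\|x_0\|_2\gamma_k+\xi_{1k}\quad(k\in[p]),\qquad y_1=\sum_k\beta_k\xi_{1k}+\epsilon_1.$$
Replacing $y_1$ by $\epsilon_1$ changes the law by at most $(\mathbb E\|\beta_{[p]}\|_2^2)^{1/2}=o(1)$ in total variation. We may therefore discard $y_1$.

The other rows consist of a standard Gaussian matrix $\Xi'$ and $y'=\Xi'\beta_{[p]}+\epsilon'$. The pair $(x_0,\Xi')$ is independent of the parameters. Condition on it, assuming that all its columns have squared norm at most $\bar n$. This event has probability tending to one.

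*Step 3: symmetry.* Let $P_v$ be the law of $(W,y')$, and let $\bar P=2^{-p}\sum_vP_v$. The map $W_k\mapsto v_kW_k$ sends $P_{\mathbf 1}$ to $P_v$ and preserves $\bar P$. So $\mathrm{KL}(P_v\|\bar P)$ does not depend on $v$. It equals the mutual information between a uniformly random $v$ and $(W,y')$. By the chain rule and the independence of the coordinates,
$$\mathrm{KL}(P_{\pm\mathbf 1}\|\bar P)\le\sum_{k=1}^pI\big(v_k;W,y'\mid(v_l,\theta_l,\omega_l)_{l\ne k}\big).$$

In the $k$-th term, a sufficient statistic is $(c_0v_k\omega_k+Z,\ c_k\theta_k+Z')$. Here $Z,Z'$ are independent standard normals and $0\le c_0,c_k\le1$. By data processing, we may take $c_0=c_k=1$. Given $v_k=\pm1$, the density of this statistic is $f_0\pm f_1$, where
$$f_0(w,x)\ge e^{-1/2}\phi(w)f(x),\qquad f_1(w,x)=\pi_1e^{-1/2}\phi(w)\sinh(w)\,((\ell\nu)*\phi)(x).$$
Each term is thus at most $\iint f_1^2/f_0$. By (12), their sum tends to zero. Pinsker's inequality completes the proof. ∎

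### 6.8 Proof of Proposition 4.4

Fix $S\subset[p]$ with $|S|=s$. Use the design (23) with $\gamma=(\lambda/2)1_S$. Let $\sigma=1$, $\beta_0=0$ and $\beta_{[p]}=\tau1_S$, where $\tau=\lambda\sqrt{r/q}<2\lambda$.

Put $\Sigma^n=X^TX/n$ and $N(u)=\|u\|_2+\|u\|_1/\sqrt s$. All principal submatrices of $\Sigma^n-I$ of size $2s$ have norm $o_P(1)$, uniformly. Splitting vectors into blocks of $s$ entries, in decreasing order of size, gives
$$|u^T(\Sigma^n-I)u'|\le o_P(1)N(u)N(u')\quad\text{for all }u,u'. \tag{24}$$
Write $u\approx u'$ if $N(u-u')=o_P(\sqrt s\lambda)$. Let $\mathcal S_\lambda$ denote soft thresholding at $\lambda$.

*Claim.* Suppose that $v\approx v^o$, with $v^o$ supported on $S$. Let $\hat v$ be the Lasso estimator for the response $Xv+\epsilon'$, where $\epsilon'$ is conditionally Gaussian white noise of variance $1+o_P(1)$. Then $\hat v\approx\mathcal S_\lambda v^o$.

To prove this, let $W=X^T\epsilon'/n$. We have $\|W_S\|_2=o_P(\sqrt s\lambda)$. Since $q>1$, there is $c_1>0$ such that $\|W\|_\infty\le(1-c_1)\lambda$ with probability tending to one.

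Put $u=\hat v-\mathcal S_\lambda v^o$. The vector $\kappa=(v^o-\mathcal S_\lambda v^o)/\lambda$ is a subgradient of the $\ell_1$ norm at $\mathcal S_\lambda v^o$, and it vanishes off $S$. With $\hat\kappa$ the subgradient at $\hat v$, the KKT condition reads
$$\Sigma^nu=\lambda(\kappa-\hat\kappa)+W+\Sigma^n(v-v^o)+\lambda(\Sigma^n-I)\kappa.$$
Monotonicity of subgradients and (24) give
$$u^T\Sigma^nu\le-c_1\lambda\|u_{S^c}\|_1+o_P(\sqrt s\lambda)N(u).$$
The left side is nonnegative, so $N(u)\le3\|u\|_2$ with probability tending to one. Applying (24) once more proves the claim.

The claim gives $\hat\beta^L\approx\mathcal S_\lambda\beta$. Every false positive $k$ has $|(\Sigma^n(\beta-\hat\beta^L))_k|\ge c_1\lambda$. If there were $s$ of them, their sign vector would contradict (24). Thus $\|\hat\beta^L\|_0\le2s$ and $\hat\sigma_L\to1$ in probability. A second application of the claim gives $\hat\beta^*\approx\mathcal S_{2\lambda}\beta$.

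The regression of $x_0$ on $X_{[p]}$ has coefficient $\gamma/(1+\|\gamma\|_2^2)\approx\gamma$. By the claim, its Lasso estimator is $\approx\mathcal S_\lambda\gamma=0$. Put $w=X_{[p]}^Tz_L/z_L^Tx_0$. The KKT condition and (24) give
$$\|w\|_\infty\le(1+o_P(1))\lambda,\qquad w^T1_S=(\tfrac12+o_P(1))s\lambda.$$

The errors in the sample and the resample are $w^T(\beta-\hat\beta^L)_{[p]}$ and $w^T(\hat\beta^L-\hat\beta^*)_{[p]}$, up to $O_P(n^{-1/2})=o_P(s\lambda^2)$. Divided by $s\lambda^2$, both converge in probability to constants, and so does the bootstrap median. Therefore
$$\hat\beta_0^{(DDB)}-\beta_0=\frac{s\lambda}{2}\{\tau-2(\tau-\lambda)_++(\tau-2\lambda)_+\}+o_P(s\lambda^2).$$
The expression in braces is $\min\{\tau,2\lambda-\tau\}$, a fixed positive multiple of $\lambda$. ∎

## A Some technical lemmas

**Lemma A.1** (Ransford, 1995, Sections 3.4 and 3.8). *Let $u$ be the supremum of a family, or the limit superior of a sequence, of subharmonic functions that are locally uniformly bounded above. Its upper semicontinuous regularization is subharmonic and equals $u$ outside a polar set. A subharmonic function that is at most $c$ on a segment, apart from a polar set, is at most $c$ on the closed segment.*

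**Lemma A.2.** *Let $\mathcal D=\{x>0,\ x^2-y^2>1/2\}\setminus[1,\infty)$. Define $V$ to be even in $x$ and zero on $L_1$, with*
$$V(z)=2\operatorname{Re}\int_1^z\sqrt{1-\zeta^2}\,d\zeta\ \text{ on }\mathcal D,\qquad V(z)=|z|^2-\frac\pi4\ \text{ for }x^2-y^2\le\frac12.$$
*Then $V$ is continuous, harmonic on $\pm\mathcal D$, nonpositive on $\mathbb R$, and $O(1+|z|^2)$. Off $L_1$, it is $C^1$ and piecewise smooth, with $\Delta V\ge0$, $V_{yy}\ge0$, $yV_y\ge0$, and $0\le V_x\le2x$ for $x\ge0$. In particular, $V\le|z|^2-\pi/4$.*

*Proof.* On $\mathcal D$, we have $V_x-iV_y=2\sqrt{1-z^2}$, with the principal root. On the boundary hyperbola, $1-z^2=\bar z^2$, so this equals $2\bar z$. The gradients of the two formulas therefore agree there. Their values agree at $z=1/\sqrt2$, where both equal $1/2-\pi/4$.

The integrand is purely imaginary along $L_1$, which gives continuity there. The signs of the real and imaginary parts of the root give $V_x\ge0$ and $yV_y\ge0$ on $\mathcal D$.

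Finally, $V_{yy}=-V_{xx}=2\operatorname{Re}(z/\sqrt{1-z^2})$ on $\mathcal D$. This quotient is never purely imaginary on $\mathcal D$ and is positive on $(1/\sqrt2,1)$. So $V_{yy}>0>V_{xx}$ there, and the remaining bounds follow by integrating in $x$. ∎

**Lemma A.3** (Hörmander, 1990, Theorem 4.4.2). *If $\varphi$ is subharmonic on $\mathbb C$ and $\int|q|^2e^{-\varphi}<\infty$, there is a solution of $\bar\partial w=q$ with*
$$\int|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|q|^2e^{-\varphi}.$$

**Lemma A.4** (Bargmann, 1961). *For real $t$, the map $g\mapsto G(\zeta)=\mathbb E_\zeta g$ is an isometry from $L^2(N(t,1))$ onto the entire functions with finite squared norm*
$$\frac1\pi\int_{\mathbb C}|G(\zeta)|^2e^{-|\zeta-t|^2}.$$
*By uniqueness of Laplace transforms, the preimage of $G$ is the same for all $t$ for which this norm is finite.*

**Lemma A.5.** *(i) If $t$ is a Gaussian vector with correlation matrix $P$, then*
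$$\operatorname{Var}\sum_kf_k(t_k)\le\|P\|_2\sum_k\operatorname{Var}f_k(t_k).$$

*(ii) Let $g(x)=x+h(x)$ be odd with $|h|\le p^2$. Let $Y\sim N(\theta,v)$ with $|v-1|\le p^{-c}$ for a fixed $c>0$. For large $p$,*
$$\mathbb Eh(Y)^2\le2\mathbb E_\theta h^2+p^{-1},\qquad |\mathbb Eh(Y)-\mathbb E_\theta h|\le C|v-1|(\mathbb E_\theta h^2)^{1/2}.$$
*If also $|\theta|\le p^{-c}$, then*
$$\mathbb Eg(Y)^2\le2\mathbb E_0g^2+p^{-1},\qquad |\mathbb Eg(Y)|\le C|\theta|(\mathbb E_0g^2+p^{-1})^{1/2}.$$

*Proof.* (i) Expand each $f_k$ in normalized Hermite polynomials. The covariance matrix in degree $j\ge1$ is the $j$-th Hadamard power of $P$. By Schur's inequality, its norm is at most $\|P\|_2$.

(ii) On $|x-\theta|\le\log p$, the density of $Y$ is at most $2\phi(x-\theta)$. When $|\theta|\le p^{-c}$, it is also at most $2\phi(x)$ there. The complement contributes at most $p^{-1}$. This gives the second moment bounds.

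The bounds on the means follow from the Cauchy–Schwarz inequality, the oddness of $g$, and
$$\chi^2\big(N(\theta,v)\,\|\,N(\theta,1)\big)\le C(v-1)^2,\qquad \chi^2\big(N(\theta,v)\,\|\,N(0,v)\big)\le C\theta^2\quad(|\theta|\le1).\qquad∎$$
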